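# An Exact Spectral Test for k-Connectivity in Multi-robot Systems, of Quadratic Size for Every Fixed k

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connectivity maintenance in multi-robot systems rests on a matrix that is linear in the link weights and has an eigenvalue that is positive exactly when the network is connected. A network that survives any $k-1$ robot failures is called $k$-connected. The obvious exact test for this property uses one Laplacian per failure set, and has size of order $n^k$ for $n$ robots and fixed $k$. In this paper we show that the enumeration is unnecessary. For all $2\le k<n$ we construct, from generic parameters, one positive semidefinite matrix of order at most $(3k)^{10k}n^2$. It is linear in the link weights, and it is positive definite if and only if the network is $k$-connected. We also bound from below the size of every test by positive semidefinite matrices that is affine in the weights and exact for all weights in $[0,1]$. The size is at least $2^kn^2/(36k)$ when $n\ge2k$. Hence the optimal size is $\Theta(n^2)$ for every fixed $k\ge2$, and it grows at least exponentially with $k$. For biconnectivity it is exactly $n(n-2)$.

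## I. Introduction

Robots that cooperate must keep their communication graph connected while they move. Global methods do so through the algebraic connectivity, the second-smallest eigenvalue of the Laplacian [3]. This eigenvalue vanishes exactly when the graph is disconnected, so individual links are free to break and form. The Laplacian is linear in the link weights, so the eigenvalue is concave in them and has a simple gradient formula. Potential fields, decentralized estimators and barrier functions have been built on these two properties [4]–[6].

A connected network may not survive the loss of a robot. Zareh, Sabattini and Secchi [1], [2] therefore carried the spectral method over to biconnectivity. Each robot scales down its own links, checks a sufficient condition on the third eigenvalue of the perturbed Laplacian, and raises that eigenvalue by a gradient law. Their scheme uses one matrix per possible failure. Removing the links outright makes the check exact. To tolerate $k-1$ failures in this way, however, one needs $\binom n{k-1}$ matrices.

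Other approaches give up one of the two properties.

- For a non-complete unweighted graph, the algebraic connectivity is at most the vertex connectivity [3]. The resulting condition is only sufficient, and it fails to certify that a long cycle is biconnected.
- The generic rigidity matrix in $\mathbb R^k$ gives another sufficient condition. Villányi [8] proved that all $k(k+1)$-connected graphs satisfy it, and that constant is best possible.
- Linial, Lovász and Wigderson [9] characterize $k$-connectivity exactly, by ranks of equilibrium embeddings that depend nonlinearly on the weights.
- Luo and Sycara [7] select a $k$-connected subgraph combinatorially and constrain its links.

In this paper we ask how large a matrix must be to do for $k$-connectivity what the Laplacian does for connectivity. For every fixed $k\ge2$ the answer is $\Theta(n^2)$, among positive semidefinite affine tests that are exact on all weighted graphs (Theorems 1 and 2). Thus any fixed number of failures costs the same power of $n$ as a single failure. To our knowledge, no exact test of this kind with an exponent independent of $k$ was available. The size must also grow exponentially in $k$, although $k$-connectivity can be decided in polynomial time.

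Section II collects notation and the results we quote. Section III states the problems. Section IV gives the construction, the lower bound and a gradient controller. Section V presents two examples, and Section VI concludes.

## II. Preliminaries

The robots form the set $V=\{1,\dots,n\}$, and each pair has a weight $a_{uv}=a_{vu}\in[0,1]$. The graph $G(a)$ consists of the pairs of positive weight. We write $\lambda_j(\cdot)$ for the $j$-th smallest eigenvalue. Throughout, $2\le k<n$.

A *hypergraph* on $W$ is a multiset of subsets of $W$, called hyperedges. Hyperedges with fewer than two nodes are discarded. A hyperedge *crosses* $Y$ if it meets both $Y$ and $W\setminus Y$, and $d(Y)$ counts the hyperedges crossing $Y$. The hypergraph is *$K$-edge-connected* if $d(Y)\ge K$ whenever $\emptyset\ne Y\subsetneq W$. The inequalities

$$d(X)+d(Y)\ge d(X\cap Y)+d(X\cup Y),\tag{1}$$

$$d(X)+d(Y)\ge d(X\setminus Y)+d(Y\setminus X)\tag{2}$$

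hold for the contribution of each hyperedge separately. For a partition $\mathcal P$ of $W$, let $|e|_{\mathcal P}$ be the number of parts that $e$ meets.

A *form* is a real homogeneous polynomial. For a tuple $\ell$ of independent linear forms, $I(\ell)$ is the ideal they generate. It consists of the polynomials that vanish where $\ell=0$. If several tuples are jointly independent, the intersection of their ideals equals the product, as one sees by taking the linear forms as coordinates.

A family of linear forms is *generic* if its coefficients are algebraically independent over $\mathbb Q$. Independent Gaussian coefficients are generic with probability one. If a generic family is divided in two, the second subfamily remains generic on the common kernel of the first. To see this, take a basis of that kernel over the field generated by the coefficients of the first subfamily.

The following specialization principle is standard in rigidity theory.

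**Lemma 1.** *Consider finitely many conditions on unknown polynomials with prescribed monomials. Each condition says that an integer combination of the unknowns vanishes on the common kernel of a list of linear forms. The coefficients of these linear forms are parameters. Call a parameter value* regular *if every list is independent. Then the solution space at a generic value has dimension no larger than at any regular value.*

*Proof.* Let $L$ be the coefficient matrix of a list. The condition on $f$ reads $f\circ(I-L^T(LL^T)^{-1}L)=0$. So the system has a matrix whose entries are rational functions over $\mathbb Q$, defined at all regular values. A minor that is nonzero at one regular value is nonzero at every generic value. ∎

Besides the theorems of Menger and Hall and the Lovász local lemma, we use three published results.

**(F1)** (Nagamochi and Ibaraki [10].) Every $k$-connected graph has a spanning $k$-connected subgraph that is a union of $k$ forests.

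**(F2)** (Hind and Oellermann [11]; see [12, Theorem 1.3].) Suppose that any two nodes of a set $T$ are joined by $k$ paths that share no edge and no node outside $T$. For any edge with both ends outside $T$, either its deletion or its contraction preserves this property.

**(F3)** (Brakensiek, Gopi and Makam [13], in the form of [14, Theorem 2.11].) Let $\delta\ge0$, and suppose that a hypergraph satisfies

$$\sum_e(|e|_{\mathcal P}-1)\ge(\delta+1)(|\mathcal P|-1)\quad\text{for every partition }\mathcal P.\tag{3}$$

Then there are real numbers $t_e$ with the following property. If univariate polynomials $f_u$ of degree at most $\delta$ satisfy $f_u(t_e)=f_{u'}(t_e)$ whenever $u,u'\in e$, then they are all equal.

The statement in [14] concerns indeterminates $t_e$ over a finite field. It says that a maximal minor, which is an integer polynomial in the $t_e$, is nonzero modulo a prime. That minor is therefore nonzero at some real point.

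## III. Problem Statement

**Definition 1.** A graph on $V$ is *$k$-connected* if it remains connected after the removal of any set of fewer than $k$ nodes.

A graph fails to be $k$-connected exactly when $V$ has a partition $(A,S,B)$ with $A,B\ne\emptyset$, $|S|=k-1$, and no edge between $A$ and $B$.

**Definition 2.** An *exact spectral test* for $k$-connectivity is a finite family of symmetric matrices

$$M^i(a)=M^i_0+\sum_{u<v}a_{uv}M^i_{uv},$$

with indices $j_i$, such that the following holds for all weights in $[0,1]$. Every $M^i(a)$ is positive semidefinite, and

$$G(a)\text{ is }k\text{-connected}\iff\lambda_{j_i}(M^i(a))>0\ \text{ for all }i.$$

The *size* of the test is the sum of the orders of its matrices. The least possible size is denoted by $\sigma(n,k)$.

The coefficient matrices are fixed before the graph is known. For example, take the Laplacians of all graphs obtained by removing $k-1$ nodes, each restricted to the orthogonal complement of the all-ones vector. This gives

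$$\sigma(n,k)\le(n-k)\binom n{k-1}.\tag{4}$$

**Problem 1.** Find an exact spectral test whose size has an exponent of $n$ that does not depend on $k$.

**Problem 2.** Determine how large every exact spectral test must be.

## IV. Main Contribution

We attach a polynomial to each pair of robots, and let each link impose linear conditions on these polynomials. The argument has the following steps.

a) A set of $k-1$ robots that separates the network gives a nonzero solution.

b) An analogous system on a well-connected hypergraph has no nonzero solution. We prove this by removing one node at a time.

c) The system of a $k$-connected graph reduces to the hypergraph case.

d) Counting independent kernel vectors gives the lower bound.

### A. Construction of the matrix

Set

$$q=10k^4(k+1)^2,\qquad r_0=3q,\qquad r_1=6k(2k+1).$$

Give each robot $u$ a linear form $\alpha_u$ in $y\in\mathbb R^{r_0}$, and two linear forms $\beta_u,\gamma_u$ in $z\in\mathbb R^{r_1}$. The whole family is chosen generic, once for all graphs. Put

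$$P_u(y,z)=\alpha_u(y)\,\beta_u(z)\,\gamma_u(z).$$

Let $\mathcal X$ be the space of polynomials that are homogeneous of degree $k-1$ in $y$ and of degree $2k-2$ in $z$, with any inner product. For $U\subseteq V$, let $Z_U$ be the real zero set of $\{P_u:u\in U\}$. Let $J_U\subseteq\mathcal X$ consist of the polynomials vanishing on $Z_U$, and let $\Pi_U$ be the orthogonal projection onto $J_U^\perp$.

A *state* is a symmetric array $Q$ with $Q_{uu}=0$ and $Q_{uw}\in J_{\{u,w\}}^\perp$. Define a symmetric matrix $\mathcal L_k(a)$ on the space of states by

$$Q^T\mathcal L_k(a)Q=\sum_{u<v}a_{uv}\sum_{w\in V}\big\|\Pi_{\{u,v,w\}}(Q_{uw}-Q_{vw})\big\|^2.\tag{5}$$

Thus $\mathcal L_k(a)=\sum a_{uv}M_{uv}$ with fixed positive semidefinite $M_{uv}$. Since $r_0\le68k^6$ and $r_1\le15k^2$, its order is at most

$$\tbinom n2(r_0r_1^2)^{k-1}\le(3k)^{10k}n^2.\tag{6}$$

**Lemma 2.** *If $G(a)$ is not $k$-connected, then $\mathcal L_k(a)$ is singular.*

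*Proof.* Take a partition $(A,S,B)$ as above, and let $P_S=\prod_{s\in S}P_s\in\mathcal X$. Put $Q_{uw}=\Pi_{\{u,w\}}P_S$ when one of $u,w$ is in $A$ and the other in $B$. Put $Q_{uw}=0$ otherwise. For $u\in A$ and $w\in B$, no linear factor of $P_S$ vanishes identically on the subspace $\{\alpha_u=\alpha_w=0\}\subseteq Z_{\{u,w\}}$. Hence $Q\ne0$.

Consider an edge $uv$ and a node $w$. The corresponding vector in (5) is a multiple of $\Pi_{\{u,v,w\}}P_S$, which is zero if $\{u,v,w\}$ meets $S$. Otherwise $u$ and $v$ are on the same side, and the multiple is zero. ∎

### B. Removing a node from a hypergraph

A *splitting* at a node $v$ divides the hyperedges containing $v$ into groups, and replaces each group by the union of its members with $v$ removed. Splittings that preserve connectivity exist at every node [15], but their groups may be large. We need small groups, and obtain them by choosing $v$. The obstruction below, and the use of tight and dangerous sets, follow Bang-Jensen and Jackson [16], who treat nodes incident only to ordinary edges.

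Fix $K\ge2$. Call $v$ a *center* if there are a set $C$ of $K-1$ hyperedges and a partition of $W\setminus\{v\}$ into nonempty parts $X_1,X_2,X_3$ such that:

- every member of $C$ meets all three parts;
- every other hyperedge lies in some $X_i\cup\{v\}$.

**Lemma 3.** *Every $K$-edge-connected hypergraph has a node that is not a center.*

*Proof.* Suppose that all nodes are centers, and choose $v,C,X_1,X_2,X_3$ with $|X_1|$ least. Take $v'\in X_1$, with data $C',X'_1,X'_2,X'_3$ numbered so that $v\in X'_1$. Let $m=|C\setminus C'|=|C'\setminus C|$.

For $i,j\in\{2,3\}$, put $Y_{ij}=X_i\cap X'_j$. Let $\mu_j$ count the members of $C\setminus C'$ meeting $X'_j$, and let $\nu_i$ count the members of $C'\setminus C$ meeting $X_i$. Then $\mu_2+\mu_3\le m$ and $\nu_2+\nu_3\le m$.

A hyperedge outside $C\cup C'$ that meets $Y_{ij}$ lies inside it. So $Y_{ij}\ne\emptyset$ implies $K\le K-1-m+\mu_j+\nu_i$. This gives $\mu_j+\nu_i>m$, and in particular $\mu_j,\nu_i\ge1$.

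Conversely, a hyperedge counted by $\mu_j$ lies in $X'_j\cup\{v'\}$ and meets $X_2$ and $X_3$. Hence $\mu_j\ge1$ makes $Y_{2j}$ and $Y_{3j}$ nonempty. Likewise $\nu_i\ge1$ makes $Y_{i2}$ and $Y_{i3}$ nonempty.

Therefore, if one of the four sets is nonempty, all are, and then $\mu_2+\nu_2+\mu_3+\nu_3>2m$. This is impossible, so all four are empty. But then $X'_2\subseteq X_1\setminus\{v'\}$, contradicting the choice of $X_1$. ∎

**Lemma 4.** *Let $H$ be $K$-edge-connected on $W$, with $|W|\ge2$, and let $v$ not be a center. Some splitting at $v$ yields a $K$-edge-connected hypergraph on $W'=W\setminus\{v\}$ and has only groups of one or two members, except for at most one group of three.*

*Proof.* Write $\bar e=e\setminus\{v\}$. Form groups one at a time, keeping $d(Y)\ge K$ for all $\emptyset\ne Y\subsetneq W'$ in the current hypergraph on $W$. First form groups of one for as long as possible, and then groups of two for as long as possible. No operation increases $d(Y)$ for $Y\subseteq W'$.

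From now on $d$ refers to the final hypergraph. Let $R$ be the set of its hyperedges containing $v$, and assume $R\ne\emptyset$. Call a nonempty $Y\subsetneq W'$ *tight* if $d(Y)=K$, and *dangerous* if $d(Y)\le K+1$. If $e$ still contained $v$ after the first phase, then $\bar e$ lay in a set of cut value $K$, and that set is still tight.

*Step 1: the maximal tight sets.* The *surplus* of a hyperedge for $(X,Y)$ is its contribution to the left side of (2) minus its contribution to the right side. Let $X,Y\subseteq W'$ and $e\in R$ with $\bar e\subseteq X$. The surplus of $e$ is at least $1$ if $e$ meets $Y$, and is $2$ if $\bar e\subseteq Y$. Therefore:

(∗) If $X,Y$ are tight, $e\in R$, $\bar e\subseteq X$ and $e$ meets $Y$, then one of $X,Y$ contains the other.

Let $X_1,\dots,X_s$ be the maximal tight sets containing some $\bar e$ with $e\in R$. By (∗), each such $\bar e$ lies in one of them and misses the others. Let $\rho(Y)$ count the $e\in R$ with $\bar e\subseteq Y$. Then

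$$d(Y)-d(W'\setminus Y)=\rho(Y)-\rho(W'\setminus Y).\tag{7}$$

Taking $Y=X_1$ shows that $s\ge2$.

Take $e,f\in R$ with $\bar e\subseteq X_i$, $\bar f\subseteq X_j$ and $i\ne j$. Grouping them lowers $d(Y)$ only if both meet $Y$, and lowers it by two only if $\bar e\cup\bar f\subseteq Y$. By (∗) no tight set meets both. Since they could not be grouped, some dangerous $Y$ contains $\bar e\cup\bar f$.

Now $e$ has surplus $2$ for $(X_i,Y)$ and $Y\setminus X_i\neq\emptyset$, so (2) forces $X_i\subseteq Y$. Likewise $X_j\subseteq Y$. Thus $X_i\cup X_j\ne W'$, and (1) with maximality shows that $X_i\cap X_j=\emptyset$. Also (7) gives $\rho(W'\setminus Y)\ge1$, so $s\ge3$.

*Step 2: $|R|=s$.* For $j\ge2$, let $Y_j$ be a maximal dangerous set containing $X_1\cup X_j$. By (7), for each $j$ there is an $l$ with $Y_l\ne Y_j$. For any such pair neither set contains the other, so the total surplus for $(Y_j,Y_l)$ is at most $2$. A member $e_1\in R$ with $\bar e_1\subseteq X_1$ already has surplus $2$. Hence:

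(∗∗) The set $Y_j\setminus Y_l$ is tight, and no hyperedge other than $e_1$ has positive surplus for $(Y_j,Y_l)$.

It follows that $\rho(X_1)=1$, and that every $e\in R\setminus\{e_1\}$ with $\bar e\subseteq Y_j$ has $\bar e\subseteq Y_j\setminus Y_l$. By (∗), $Y_j\setminus Y_l\subseteq X_j$. So $Y_j$ contains no $\bar e$ belonging to a third set $X_p$, and $Y_2,\dots,Y_s$ are distinct. By symmetry $\rho(X_i)=1$ for all $i$, so $|R|=s$.

*Step 3: $s=3$.* Suppose $s\ge4$, and take distinct $j,l,p\ge2$. The set $Y_j\cup Y_l\subseteq X_j\cup Y_l$ does not contain $X_p$, so maximality gives $d(Y_j\cup Y_l)\ge K+2$. By (1), $Y_j\cap Y_l$ is tight, and hence equals $X_1$. Thus $Y_j=X_1\cup X_j$.

A hyperedge inside $X_1\cup X_p$ that meets both sets would have surplus $2$, contrary to (∗∗). By symmetry, for all $i\ne j$ the set $X_i\cup X_j$ is dangerous and contains no hyperedge meeting both $X_i$ and $X_j$.

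Let $C_i$ be the set of hyperedges that avoid $v$ and cross $X_i$. Then $|C_i|=K-1$, while

$$|C_i\cup C_j|+2\le d(X_i\cup X_j)\le K+1.$$

So all the $C_i$ equal one set $C$. Only members of $C$ can cross $W'\setminus\bigcup_iX_i$, so this set is empty.

Every tight set $Y$ lies in a single $X_i$. Indeed, suppose that $Y$ meets $X_1$ without lying in it. Then (1) and maximality give $Y\cup X_1=W'$. So $Y\supseteq X_2\cup X_3$, contradicting the maximality of $X_2$.

Consequently a hyperedge formed from a group of two meets at most two of the $X_i$, and is not in $C$. So $C$ comes from exactly $K-1$ hyperedges of $H$, and every other hyperedge of $H$ lies in some $X_i\cup\{v\}$. Uniting $X_3,\dots,X_s$ shows that $v$ is a center, a contradiction.

*Step 4: the last group.* Make $R$ a group of three, and let $d'$ be the resulting cut function on $W'$. For nonempty $Y\subseteq X_i$ we have $d'(Y)=d(Y)\ge K$.

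Suppose $d'(Y)<K$ for some $\emptyset\ne Y\subsetneq W'$. If $Y$ contains some but not all of $X_i$, then $Y\cup X_i\ne W'$, since otherwise $W'\setminus Y\subseteq X_i$. By (1), $d'(Y\cup X_i)\le d'(Y)$. We may therefore assume that each $X_i$ is inside $Y$ or disjoint from it. After complementing, at most one is inside. Then $d'(Y)=d(Y)\ge K$, a contradiction. ∎

### C. Polynomial arrays on hypergraphs

In this subsection every hyperedge $e$ carries a tuple $\ell_e$ of $c\ge1$ linear forms on $\mathbb R^r$, and the whole family is generic.

**Lemma 5.** *Suppose that (3) holds and $r\ge c(\delta+1)$. If forms $\xi_u$ of degree $\delta$ satisfy $\xi_u-\xi_{u'}\in I(\ell_e)$ whenever $u,u'\in e$, then they are all equal.*

*Proof.* By Lemma 1, one regular choice of tuples suffices. Write a point of $\mathbb R^r$ as $(p_1,\dots,p_c,\zeta)$, where the $p_i$ are univariate polynomials of degree at most $\delta$ and $\zeta$ holds the remaining coordinates. With $t_e$ from (F3), take $\ell_e=(p_1(t_e),\dots,p_c(t_e))$.

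Consider a point at which the $p_i$ have a common real root $t_0$, say $p_i(\tau)=(\tau-t_0)g_i(\tau)$. Replacing $t_0$ by a variable $t$ gives a line through this point. On that line the $\xi_u$ become polynomials in $t$ of degree at most $\delta$. For $u\in e$ they agree at $t_e$, so by (F3) they are all equal.

Thus each difference $f=\xi_u-\xi_{u'}$ vanishes wherever the $p_i$ have a common real root. Use $\zeta$ and the values $p_i(j)$, $0\le j\le\delta$, as coordinates. A monomial of degree $\delta$ omits all of $p_1(j),\dots,p_c(j)$ for some $j$. Setting those coordinates to zero annihilates $f$ and preserves the coefficient of that monomial. Hence $f=0$. ∎

The next lemma is the central step.

**Lemma 6.** *Let $H$ be $(D+2)$-edge-connected on $W$, with $D\ge0$, and let $r\ge c(3D+2)$. Let $Q$ be a symmetric array of forms of degree $D$, with zero diagonal, such that*

$$Q_{uw}-Q_{u'w}\in I(\ell_e)\qquad\text{for all }e,\ \ u,u'\in e,\ \ w\in W.\tag{8}$$

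*Then $Q=0$.*

*Proof.* We use induction on $|W|$, the case $|W|=1$ being trivial. Put $K=D+2$. Take $v$ and a splitting from Lemmas 3 and 4, with resulting hypergraph $H'$ on $W'$.

*Step 1: a degeneration.* In each group $g$ choose a member $e(g)$. Let $I_g$ be the ideal generated by all the $\ell_e$ with $e\in g$. For $e\in g$, replace $\ell_e$ in (8) by

$$\ell_e^\varepsilon=(1-\varepsilon)\ell_{e(g)}+\varepsilon\ell_e.$$

For distinct $e,f\in g$, $u\in\bar e$ and $u'\in\bar f$, add the condition

$$Q_{vu}+Q_{vu'}-Q_{uu'}\in I_g^2.\tag{9}$$

For $\varepsilon\ne0$ this condition is redundant. Its left side equals $(Q_{uv}-Q_{vv})+(Q_{vu'}-Q_{uu'})$, which lies in $I(\ell_e^\varepsilon)$. By symmetry it also lies in $I(\ell_f^\varepsilon)$. The two tuples are jointly independent, so it lies in the product of their ideals, which is contained in $I_g^2$.

It suffices to show that (8) and (9) have only the zero solution at $\varepsilon=0$. By continuity the same then holds for small $\varepsilon>0$. There (9) can be dropped, and Lemma 1 applies.

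*Step 2: the remaining row.* Let $\varepsilon=0$. The members of a group share both a tuple and the node $v$. So the restriction of $Q$ to $W'\times W'$ satisfies (8) for $H'$, and is zero by induction. The forms $x_w=Q_{vw}$, $w\in W'$, then satisfy:

1. $x_w\in I(\ell_{e(g)})$ for every $w$ and every group $g$;
2. $x_u-x_{u'}\in I(\ell_e)$ whenever $u,u'\in e$ and $v\notin e$;
3. $x_u+x_{u'}\in I_g^2$ for $u,u'$ as in (9).

Suppose that $x\ne0$. Any $D+1$ of the tuples are jointly independent, so by property 1 there are at most $D$ groups. Hence at most $2D+1$ hyperedges contain $v$.

Take the linear forms in their original tuples $\ell_e$ as coordinates $\eta$. Complete them by coordinates $\zeta$, of which there are at least $c(D+1)$. The other tuples are generic on the subspace $\eta=0$.

Expand the $x_w$ in monomials in $\eta$. Choose a monomial $m$ of least degree among those occurring in any $x_w$, and let $\xi_w(\zeta)$ be its coefficient in $x_w$. Then $\xi\ne0$, and its entries have degree $\delta=D-\deg m\ge0$. We claim that

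$$\xi_u-\xi_{u'}\in I(\ell_e|_{\eta=0})\qquad\text{whenever }u,u'\in e,\ v\notin e.\tag{10}$$

Indeed, the restricted tuple is independent, so there is a linear map $L$ with $\ell_e(\eta,L\eta)=0$. If $\ell_e(0,\zeta)=0$, then $x_u-x_{u'}$ vanishes at $(\theta\eta,\zeta+\theta L\eta)$ for all $\theta$ and $\eta$. The coefficient of $\theta^{\deg m}m(\eta)$ in this identity gives (10).

*Step 3: counting.* By property 1, $m$ has positive degree in the coordinates of every group. Call a group *sharp* if it has at least two members and this degree is exactly one. Property 3 gives $\xi_u=-\xi_{u'}$ for $u,u'$ in distinct members of a sharp group. In particular, $\xi$ is constant on $\bar e$ for each member $e$ of a sharp group.

Let $s$ count the hyperedges in sharp groups, and let $t$ count the other hyperedges containing $v$. Each group contributes at least as much to $\deg m$ as to $t+s/2$, except that the group of three may fall short by at most one. Hence $\deg m\ge t+s/2-1$. Since $s+t=d(\{v\})\ge K$, we obtain

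$$\delta+1\le K-t-\frac s2\le\frac{K-t}2.\tag{11}$$

In particular $t<K$, so $s>0$.

Let $\mathcal P$ be a partition of $W'$ into $p\ge2$ parts, each a union of level sets of $\xi$. Each part is crossed by at least $K$ hyperedges of $H$. Each of the $s$ hyperedges in sharp groups meets only one part. A hyperedge that meets $j\ge2$ parts has $j-1\ge j/2$. Therefore

$$\sum_{e\not\ni v}(|e|_{\mathcal P}-1)\ge\frac{(K-t)p-s}2=\Big(K-t-\frac s2\Big)+\frac{K-t}2\,(p-2)\ge(\delta+1)(p-1),$$

where the last step uses (11).

So the hyperedges avoiding $v$ satisfy (3) once the level sets of $\xi$ are contracted. By (10) and Lemma 5, all the $\xi_w$ are equal. A sharp group exists, so $\xi=-\xi$. This contradicts $\xi\ne0$. ∎

### D. From hypergraphs to node failures

Call a set $T\subseteq V$ *dense* if every path with $2k$ nodes contains a node of $T$ or a neighbor of one.

**Lemma 7.** *A union of $k$ forests has a node coloring with $q$ colors such that, for any set of at most $k-1$ colors, the nodes of the remaining colors form a dense set.*

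*Proof.* Orient the edges with out-degrees at most $k$. Put $\Delta=k(k+1)$. Call a node *heavy* if its degree is at least $\Delta$, and *light* otherwise.

Any $j$ heavy nodes receive at least $k^2j$ arcs, and so have at least $kj$ in-neighbors. By Hall's theorem the heavy nodes can be assigned pairwise disjoint sets of $k$ neighbors. Hence there is a coloring $\chi_1$ with $k$ colors in which every heavy node has neighbors of all $k$ colors.

Next choose a coloring $\chi_2$ uniformly at random, with $q_2=10k\Delta^2$ colors. A path with $2k$ light nodes receives fewer than $k$ colors with probability at most

$$\binom{q_2}k(k/q_2)^{2k}\le(\mathrm ek/q_2)^k.$$

It meets at most $4k^2\Delta^{2k-1}\le4\Delta^{2k}$ such paths, itself included. Since $4\mathrm e(\mathrm e/10)^k<1$ for $k\ge2$, the local lemma gives a $\chi_2$ in which all these paths receive at least $k$ colors.

Use the pairs $(\chi_1,\chi_2)$ as colors. There are $kq_2=q$ of them. Every path with $2k$ nodes, together with its neighbors, carries at least $k$ colors. ∎

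**Lemma 8.** *Let $G$ be $k$-connected, and let $T$ be dense with $|T|\ge2$. Let $\beta_v,\gamma_v$, for $v\notin T$, be generic linear forms on $\mathbb R^r$, where $r\ge(2k+1)(6k-4)$. Let $Q$ be a symmetric array on $T$ of forms of degree $2k-2$, with zero diagonal.*

*Suppose that for all $u,u',w\in T$ and every $u$–$u'$ path whose interior $F$ avoids $T$, the form $Q_{uw}-Q_{u'w}$ vanishes on both*

$$\{\beta_v=0\text{ for all }v\in F\}\quad\text{and}\quad\{\gamma_v=0\text{ for all }v\in F\}.$$

*Here $F$ may be empty. Then $Q=0$.*

*Proof.* Apply (F2) until no edge has both ends outside $T$. The nodes outside $T$ then correspond to disjoint connected sets $U\subseteq V\setminus T$ of $G$. Let $e_U$ be the set of nodes of $T$ adjacent to $U$. The sets $e_U$, together with the edges inside $T$, form a $k$-edge-connected hypergraph, because the $k$ paths across any cut supply $k$ distinct crossing hyperedges. Let $H$ contain two copies of each hyperedge. Then $H$ is $2k$-edge-connected.

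Put $c=2k+1$. Retain only the conditions in which $F$ is empty, or lies in a single $U$ and has at most $c$ nodes. Take generic $c$-tuples $\ell_U,\ell'_U$, and for $v\in U$ specialize

$$\beta_v=\sum_{i=1}^cv^{i-1}\ell_{U,i},\qquad\gamma_v=\sum_{i=1}^cv^{i-1}\ell'_{U,i}.$$

By the Vandermonde determinant, this choice is regular for the retained conditions. By Lemma 1 it suffices to show that they force $Q=0$ at this choice.

Let $u,u'\in e_U$. Take a path in $U$ from a neighbor of $u$ to a neighbor of $u'$, and mark those of its nodes that have a neighbor in $T$. By density, the subpath between consecutive marked nodes has at most $c$ nodes. So $u$ and $u'$ are linked by a chain of retained paths with interiors in $U$. Adding the conditions along this chain gives

$$Q_{uw}-Q_{u'w}\in I(\ell_U)\cap I(\ell'_U).$$

For an edge $uu'$ inside $T$ the difference is zero, so its two copies may be given further generic tuples. Lemma 6, with $D=2k-2$, now gives $Q=0$. ∎

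We can now solve Problem 1.

**Theorem 1.** *Let $2\le k<n$, and let the forms $\alpha_u,\beta_u,\gamma_u$ be generic. The positive semidefinite matrix $\mathcal L_k(a)$ of (5) is linear in the weights and has order at most $(3k)^{10k}n^2$. For all weights in $[0,1]$,*

$$\lambda_1(\mathcal L_k(a))>0\iff G(a)\text{ is }k\text{-connected}.$$

*Proof.* By (6) and Lemma 2, it remains to treat a $k$-connected $G(a)$. Let $G$ be a spanning subgraph as in (F1). Consider all symmetric arrays $Q$ with zero diagonal and entries in $\mathcal X$ such that

$$Q_{uw}-Q_{vw}\ \text{ vanishes on }Z_{\{u,v,w\}}\quad\text{for all }uv\in G,\ w\in V.\tag{12}$$

Every array with $Q_{uw}\in J_{\{u,w\}}$ for all $u,w$ satisfies (12). Call these solutions *trivial*. A kernel vector of $\mathcal L_k(a)$ satisfies (12), and a trivial state is zero. So we must show that all solutions are trivial.

Each $Z_{\{u,v,w\}}$ is a union of subspaces, obtained by choosing one linear factor for each of its nodes. Thus Lemma 1 applies to (12). The dimension of $J_{\{u,w\}}$ is the same whenever the six linear factors of $P_u$ and $P_w$ are independent, since separate changes of coordinates in $y$ and $z$ identify these spaces. It therefore suffices to find one regular parameter value, with these factors independent, at which all solutions are trivial.

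Let $\chi$ be the coloring of Lemma 7. Divide $y$ into $q$ blocks of three coordinates. Keep $\beta,\gamma$ generic, and set

$$\alpha_u=y_{\chi(u),0}+u\,y_{\chi(u),1}+u^2y_{\chi(u),2}.$$

Any three of these forms are independent, as required. Let $Q$ solve (12), and fix $u_0\ne w_0$ and $(y,z_0)\in Z_{\{u_0,w_0\}}$. We show that $Q_{u_0w_0}(y,z_0)=0$.

First suppose that at most $k-1$ blocks of $y$ are nonzero. Let $T$ consist of $u_0$, $w_0$ and all nodes whose color indexes a zero block. This set is dense.

For each $u\in\{u_0,w_0\}$ with $\alpha_u(y)\ne0$, choose one of $\beta_u,\gamma_u$ that vanishes at $z_0$. Let $\Lambda\subseteq\mathbb R^{r_1}$ be the common kernel of the chosen forms. Then:

- $z_0\in\Lambda$, and $\dim\Lambda\ge r_1-2\ge(2k+1)(6k-4)$;
- $P_u(y,\cdot)$ vanishes on $\Lambda$ for every $u\in T$;
- the forms $\beta_v,\gamma_v$ with $v\notin T$ are generic on $\Lambda$.

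Take $u,u',w\in T$ and a $u$–$u'$ path with interior $F$ outside $T$. Suppose that at a point $z\in\Lambda$ all the $\beta_v$ with $v\in F$ vanish, or all the $\gamma_v$ do. Then $P_w$ and the polynomials $P_v$ of all nodes of the path vanish at $(y,z)$. Adding (12) along the path gives $Q_{uw}(y,z)=Q_{u'w}(y,z)$. So Lemma 8 applies to the array $Q(y,\cdot)|_\Lambda$ on $T$, and gives $Q_{u_0w_0}(y,z_0)=0$.

Now let $y$ be arbitrary. For $\theta\in\mathbb R^q$, let $\theta\cdot y$ be obtained by multiplying the $i$-th block by $\theta_i$. Each $\alpha_u$ involves only one block, so $(\theta\cdot y,z_0)\in Z_{\{u_0,w_0\}}$. The function $\theta\mapsto Q_{u_0w_0}(\theta\cdot y,z_0)$ is a form of degree $k-1$. By the first case it vanishes whenever $\theta$ has at most $k-1$ nonzero entries. Each of its monomials involves at most $k-1$ variables, so it is identically zero. Taking $\theta=\mathbf 1$ completes the proof. ∎

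### E. Lower bound on the size

A *kernel system* for $(n,k)$ assigns a subspace $N(G)$ of a fixed vector space to every graph $G$ on $V$, in such a way that

$$N(G\cup G')=N(G)\cap N(G'),\qquad N(G)=0\iff G\text{ is }k\text{-connected}.$$

Adding edges can only shrink $N(G)$.

**Lemma 9.** *An exact spectral test yields a kernel system in a space whose dimension is the size of the test.*

*Proof.* Give weight $n^{-2}$ to the edges of $G$, and weight zero to the other pairs. Then $M^i(a)$ is a convex combination, with positive coefficients, of the positive semidefinite matrices $M_0^i$ and $M_0^i+M_e^i$, $e\in G$. Its kernel is therefore

$$N_i(G)=\ker M_0^i\cap\bigcap_{e\in G}\ker M_e^i.$$

So $G$ is $k$-connected exactly when $\dim N_i(G)<j_i$ for all $i$. Choose a subspace $E_i$ of codimension $j_i-1$ that has zero intersection with each of the finitely many $N_i(G)$ of dimension less than $j_i$. It has nonzero intersection with all the others. Put $N(G)=\bigoplus_i(N_i(G)\cap E_i)$. ∎

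**Lemma 10.** *Let $0\le i\le k-1$, and let $(A,S,B)$ partition $V$, with $|S|=k-1-i$ and $|A|,|B|>i$. Let $G$ consist of cliques on $A\cup S$ and $B\cup S$, and a matching of $i$ edges between $A$ and $B$. Then $\dim N(G)\ge2^i$ in every kernel system.*

*Proof.* For $i=0$ the graph is not $k$-connected. For $i>0$, take a matching edge $uv$. Moving $u$ into $S$, or moving $v$ into $S$, gives two supergraphs of the same kind with parameter $i-1$. Their union consists of two cliques that share $k+1-i$ nodes and are joined by $i-1$ further disjoint edges. This union is $k$-connected. So $N(G)$ contains two subspaces of dimension at least $2^{i-1}$ with zero intersection. ∎

The next theorem addresses Problem 2. Its proof uses a ring of cliques, a graph familiar from the counting of minimum separators [17].

**Theorem 2.** *For $k\ge2$ and $n\ge2k$,*

$$\frac{2^k}{36k}\,n^2\le\sigma(n,k)\le(3k)^{10k}n^2.$$

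*Moreover, $\sigma(n,2)=n(n-2)$ for all $n\ge3$.*

*Proof.* The upper bound is Theorem 1. For the lower bounds, fix a kernel system.

If $G$ is $k$-connected, the sum of the spaces $N(G-e)$, $e\in G$, is direct. Indeed, all summands other than $N(G-e)$ lie in $N(\{e\})$, and $N(G-e)\cap N(\{e\})=N(G)=0$.

Let $k$ be even, and put $m=\lfloor n/k\rfloor\ge2$. Divide $V$ into cliques $B_1,\dots,B_m$, each with at least $k$ nodes. Join $B_i$ to $B_{i+1}$, with indices modulo $m$, by a matching of $k/2$ edges. Choose all $mk/2$ matching edges disjoint. Removing $k-1$ nodes leaves every clique nonempty and destroys at most one matching entirely. So this graph $G$ is $k$-connected.

Fix a matching edge $e$, and number the cliques so that $e$ belongs to the last matching, from $B_m$ to $B_1$. For $1\le j<m$, obtain $G_j$ from $G-e$ by making cliques of $B_1\cup\dots\cup B_j$ and of its complement. These two cliques are joined by $k-1$ disjoint edges. By Lemma 10, $\dim N(G_j)\ge2^{k-1}$.

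Every $G_i$ with $i<j$ contains the clique on $B_j\cup\dots\cup B_m$. The union of that clique with $G_j$ is $k$-connected, since $|B_j|\ge k$. Hence $N(G_j)\cap\sum_{i<j}N(G_i)=0$, and so $\dim N(G-e)\ge(m-1)2^{k-1}$.

Now sum over the matching edges. Since $m(m-1)\ge\frac29(m+1)^2$ and $m+1>n/k$, the ambient space has dimension at least

$$\frac{mk}2\,(m-1)\,2^{k-1}\ge\frac{2^kn^2}{18k}.$$

For odd $k$, consider only the graphs in which node $n$ is adjacent to all others. They give a kernel system for $(n-1,k-1)$. So the dimension is at least

$$\frac{2^{k-1}(n-1)^2}{18(k-1)}\ge\frac{2^kn^2}{36k},$$

because $(1-1/n)^2\ge1-1/k$.

Finally let $k=2$, and let $G$ be a cycle on $V$. For an edge $e$, number the nodes along the path $G-e$. For $2\le j\le n-1$, let $G_j$ consist of the cliques on $\{1,\dots,j\}$ and $\{j,\dots,n\}$. Then $0\ne N(G_j)\subseteq N(G-e)$. Every $G_i$ with $i<j$ contains the clique on $\{j-1,\dots,n\}$, whose union with $G_j$ is biconnected. As before, $\dim N(G-e)\ge n-2$. Summing over the $n$ edges gives $n(n-2)$, which matches (4). ∎

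### F. Gradient construction

The function $\lambda_1(\mathcal L_k(a))$ is concave and nondecreasing in the weights, since it is a minimum of nonnegative linear functions. It can therefore take the place of the algebraic connectivity in control design. As one instance, we use a determinant potential, following Zavlanos and Pappas [18].

Let $p_u$ be the position of robot $u$, and let $a_{uv}=\varphi(\|p_u-p_v\|^2)$. Here $\varphi:[0,\infty)\to[0,1]$ is twice continuously differentiable, and is positive exactly within communication range. By Theorem 1, the potential $\Phi(p)=-\log\det\mathcal L_k(a(p))$ is finite exactly on the $k$-connected configurations.

**Corollary 1.** *Let $\kappa>0$, and let $b(t)$ be any continuous task input. If the initial network is $k$-connected, then the solution of*

$$\dot p_u=b_u(t)+\kappa\sum_{v\ne u}\operatorname{tr}\big(\mathcal L_k^{-1}M_{uv}\big)\,\nabla_{p_u}a_{uv}$$

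*exists for all $t\ge0$, and its network remains $k$-connected.*

*Proof.* The system is $\dot p=b-\kappa\nabla\Phi$. Hence

$$\dot\Phi\le-\frac\kappa2\|\nabla\Phi\|^2+\frac1{2\kappa}\|b\|^2.$$

The eigenvalues of $\mathcal L_k$ are bounded above, so $\Phi$ is bounded below. On any finite interval of existence, $\Phi$ is therefore bounded and $\nabla\Phi$ is square integrable. Thus $p$ stays in a compact subset of the $k$-connected configurations, and the solution continues. ∎

*Remark 1.* Corollary 1 assumes exact values of the traces, which are global quantities. The test itself has a neighbor-to-neighbor form. Let each robot hold a state $x_u$, and use the quadratic form

$$\sum_{u<v}a_{uv}\big(\|x_u-x_v\|^2+x_u^TM_{uv}x_u+x_v^TM_{uv}x_v\big).$$

It vanishes when all the $x_u$ equal one kernel vector of $\mathcal L_k$. On a connected graph it vanishes only then. So it is positive definite exactly when the graph is $k$-connected. Multiplication by its matrix needs one exchange between neighbors.

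## V. Examples

The first example shows why the state is indexed by pairs of robots.

**Example 1.** Give the edges of a long oriented cycle pairwise independent linear forms $\ell_e$ in $r$ variables. Suppose each node holds one linear form, whose increment along $e$ must be a multiple $c_e\ell_e$. The only constraint is $\sum_ec_e\ell_e=0$. Nonconstant solutions therefore exist as soon as the cycle has more than $r$ edges.

Now impose the same rule on every row of a symmetric array $Q$ of linear forms with zero diagonal. Let $Q^{ef}$ be its double increment along edges $e$ and $f$. For $e\ne f$, it is a multiple of both $\ell_e$ and $\ell_f$, and hence is zero. The identity $\sum_fQ^{ef}=0$ then gives $Q^{ee}=0$. Summing over all $e,f$ on a path from $u$ to $w$ gives $-2Q_{uw}=0$. So two variables suffice, whatever the length of the cycle.

**Example 2.** For one failure, Theorem 2 shows that one reduced Laplacian per robot, the exact counterpart of the scheme in [1], [2], has the least possible size. For three failures, the enumeration (4) has size about $n^4/6$, while the optimum has order $n^2$. For $k=\lfloor n/2\rfloor$, every exact spectral test has size exponential in $n$.

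## VI. Conclusions

We constructed a matrix, linear in the link weights, whose smallest eigenvalue is positive exactly when the network tolerates $k-1$ robot failures. For fixed $k$ its order is $O(n^2)$. This is optimal among positive semidefinite affine tests that are exact on all weighted graphs, and every such test has size at least exponential in $k$ when $n\ge 2k$.

Several questions remain. The optimal coefficient of $n^2$ lies between $2^{\Omega(k)}$ and $2^{O(k\log k)}$. Our constant is far too large for the construction to beat enumeration on teams of practical size. We have not bounded the positive eigenvalue from below, which an analysis of decentralized estimation would require. Finally, the lower bound does not exclude smaller tests that are exact only on disk graphs.

## References

[1] M. Zareh, L. Sabattini, and C. Secchi, "Enforcing biconnectivity in multi-robot systems," arXiv:1608.02286, 2016.

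[2] M. Zareh, L. Sabattini, and C. Secchi, "Decentralized biconnectivity conditions in multi-robot systems," arXiv:1608.02276, 2016.

[3] M. Fiedler, "Algebraic connectivity of graphs," *Czechoslovak Math. J.*, vol. 23, 1973.

[4] M. M. Zavlanos, M. B. Egerstedt, and G. J. Pappas, "Graph-theoretic connectivity control of mobile robot networks," *Proc. IEEE*, vol. 99, 2011.

[5] L. Sabattini, N. Chopra, and C. Secchi, "Decentralized connectivity maintenance for cooperative control of mobile robotic systems," *Int. J. Robotics Research*, vol. 32, 2013.

[6] P. Ong, B. Capelli, L. Sabattini, and J. Cortés, "Nonsmooth control barrier function design of continuous constraints for network connectivity maintenance," *Automatica*, vol. 156, 2023.

[7] W. Luo and K. Sycara, "Minimum k-connectivity maintenance for robust multi-robot systems," *IROS*, 2019.

[8] S. Villányi, "Every $d(d+1)$-connected graph is globally rigid in $\mathbb R^d$," arXiv:2312.02028, 2023.

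[9] N. Linial, L. Lovász, and A. Wigderson, "Rubber bands, convex embeddings and graph connectivity," *Combinatorica*, vol. 8, 1988.

[10] H. Nagamochi and T. Ibaraki, "A linear-time algorithm for finding a sparse k-connected spanning subgraph of a k-connected graph," *Algorithmica*, vol. 7, 1992.

[11] H. R. Hind and O. Oellermann, "Menger-type results for three or more vertices," *Congressus Numerantium*, vol. 113, 1996.

[12] C. Chekuri and N. Korula, "A graph reduction step preserving element-connectivity and applications," arXiv:0902.2795, 2009.

[13] J. Brakensiek, S. Gopi, and V. Makam, "Generic Reed–Solomon codes achieve list-decoding capacity," *STOC*, 2023.

[14] O. Alrabiah, V. Guruswami, and R. Li, "Randomly punctured Reed–Solomon codes achieve list-decoding capacity over linear-sized fields," arXiv:2304.09445, version of March 2024.

[15] K. Bérczi, K. Chandrasekaran, T. Király, and S. Kulkarni, "Splitting-off in hypergraphs," arXiv:2307.08555, 2023.

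[16] J. Bang-Jensen and B. Jackson, "Augmenting hypergraphs by edges of size two," *Math. Programming*, vol. 84, 1999.

[17] A. Kanevsky, "On the number of minimum size separating vertex sets in a graph and how to find all of them," *SODA*, 1990.

[18] M. M. Zavlanos and G. J. Pappas, "Potential fields for maintaining connectivity of mobile networks," *IEEE Trans. Robotics*, vol. 23, 2007.
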